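# Recovering the quasi-stationary and offspring distributions of Galton–Watson processes from extinction times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subcritical Galton–Watson process with offspring number $\theta$ and mean $m$, started from its Yaglom limit, survives $k$ generations with probability $m^k$. We ask whether this property characterizes the Yaglom limit. If $L(x)=-\log\mathbb P(\theta\ge x)$ is regularly varying, we prove that it does if and only if $\int_1^\infty L(x)x^{-3/2}dx=\infty$. The "only if" part needs no regularity. For any mean, and for regularly varying $-\log \mathbb P(\theta=j)$, we also decide when the extinction time determines the offspring distribution. Finally, for aperiodic subcritical offspring distributions with an exponential moment, we find the exact exponential rate at which finitely many or inexact survival probabilities determine the Yaglom limit.

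## 1. Introduction

The time at which a population disappears is often easier to record than its size or the way it reproduces. We study how much this time reveals when the population is a Galton–Watson (GW) process.

Let $P(z)=\sum_jp_jz^j$ be the generating function of the offspring number $\theta$, with mean $m$. We always assume $p_0>0$ and $p_0+p_1<1$. If $T$ is the extinction time of the process with one ancestor, the probabilities $z_k:=\mathbb P_1(T\le k)$ satisfy $z_0=0$ and $z_{k+1}=P(z_k)$. When $m<1$, the population size conditioned on survival converges in law to the *Yaglom limit* $g$. Its generating function solves
$$G(0)=0,\qquad G(P(z))=mG(z)+1-m, \tag{1.1}$$
and therefore
$$G(z_k)=1-m^k,\qquad k\ge0. \tag{1.2}$$
In other words, the process started from $g$ has a geometric extinction time.

Hautphenne and Massei [7, Section 3.2] tried to compute $G$ by interpolating the values (1.2). They obtained poor results, pointed to the clustering of the nodes and to ill-conditioned Vandermonde matrices, and developed a contour integral method instead. This leaves a question about the data themselves. *Do the values (1.2) determine $g$ among probability distributions, and if so, how accurately?* The same question for the values $P(z_k)=z_{k+1}$ asks whether the law of $T$ determines the offspring distribution. We have not found either question in the literature.

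Set
$$L(x):=-\log\mathbb P(\theta\ge x),\qquad J(f):=\int_1^\infty f(x)x^{-3/2}\,dx .$$
We prove three results.

1. Let $m<1$. If $J(L)<\infty$, an infinite-dimensional family of initial distributions, none of them quasi-stationary, has the same extinction time law as $g$. If $L$ is regularly varying and $J(L)=\infty$, then (1.2) characterizes $g$ (Theorem 3.4).

2. Let $m$ be arbitrary and let $-\log p_j$ be regularly varying. The law of $T$ determines the offspring distribution if and only if $\mathbb E_1T=\infty$ or $\sum^\infty j^{-3/2}\log(1/p_j)=\infty$ (Theorem 3.5).

3. Let $m<1$ and let $\theta$ be aperiodic. Suppose that (1.2) is imposed for $k\le K$ with tolerance $\delta$, and put $N=\min\{K,\sqrt{2\log\delta/\log m}\}$. If $\theta$ has an exponential moment, the largest $\ell^1$ error of a probability distribution fitting the data is
$$\Big(\frac{2\psi_P}{1+\psi_P^2}\Big)^{(1+o(1))N},\qquad \psi_P:=\sup\{x\ge1:P(x)\le x\}.$$
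If $L(x)\asymp x^\alpha$ with $\frac12<\alpha<1$, it is $\exp(-\Theta(N^{2\alpha-1}))$ (Corollary 4.2).

The closest earlier work concerns generating functions at arbitrary nodes. Uniqueness when $\sum(1-z_k)=\infty$ is Blaschke's classical theorem. Bolton [2, Lemmas 2.1 and 4.2] proves uniqueness for a generating function analytic at $1$, by an argument that we reuse in Lemma 3.1. He also shows that *some* pair of distributions agrees at the nodes whenever $\sum(1-z_k)<\infty$. In our problem one distribution is prescribed, and it is tied to the nodes.

A condition of the form $J=\infty$ is the quasi-analyticity criterion of Carleson and Korenblum for regular classes of power series [4, 11]. It also appears in Krein's condition for the moment problem [12]. Borichev, Frank and Volberg [3] quantify it: a power series with coefficients $O(e^{-cj^\alpha})$, $\frac12<\alpha<1$, and $N$ zeros in the unit disc has constant term $O(\exp(-c'N^{2-1/\alpha}))$.

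Our problem needs more than these results provide. The distribution $g$ is known only implicitly, so we must bound its individual coefficients from below using only the offspring tail. Moreover, we assume nothing about the tail of a competing distribution, so the error estimates must come from positivity alone.

Section 1.1 collects the known facts that we use. Section 2 describes the decay of $g$, with proofs in the appendix. Section 3 treats uniqueness and Section 4 treats accuracy.

We write $\mathbb N=\{0,1,\dots\}$. A *distribution* is a probability distribution $\mu$ on $\mathbb N$, and $F_\mu(z):=\sum_j\mu_jz^j$. The letters $c,C$ denote positive constants that may change from line to line. The notation $f\asymp h$ means that $cf\le h\le Cf$ for large arguments.

### 1.1. Background

Let $Z_n$ be the size of generation $n$, and let $T:=\inf\{n:Z_n=0\}$. We write $\mathbb P_i$ or $\mathbb P_\mu$ when $Z_0=i$ or $Z_0$ has distribution $\mu$. The nodes $z_k\in[0,1)$ are strictly increasing, and
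$$\mathbb P_\mu(T\le k)=F_\mu(z_k),\qquad \mathbb E_1T=\sum_{k\ge0}(1-z_k).$$
If $m<1$, then $z_k\to1$ and $(1-z_{k+1})/(1-z_k)\to m$. The *period* is $\ell:=\gcd\{j\ge1:p_j>0\}$, and $\theta$ is *aperiodic* if $\ell=1$.

For a distribution $\mu$, define the convex set
$$\mathcal I(\mu):=\{\text{distributions }\nu:\ F_\nu(z_k)=F_\mu(z_k)\text{ for all }k\ge0\}.$$
Thus $\mathcal I(g)$ consists of the initial distributions with $\mathbb P_\nu(T>k)=m^k$ for all $k$. By induction on $k$, $\mathcal I(p)$ consists of the offspring distributions that give the same law of $T$ as $p$, starting from one ancestor.

**Theorem 1.1** (Heathcote et al. [8]; Bagley [1]; Hautphenne and Massei [7]). *Let $m<1$.*

*(i) $g$ is the only distribution whose generating function solves (1.1), and $\sum_ig_i\mathbb P_i(Z_n=j)=m^ng_j$ for $j\ge1$.*

*(ii) If all moments of $\theta$ are finite, so are all moments of $g$.*

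*(iii) If $\theta$ has an exponential moment, then $1<\psi_P<\infty$ and $\limsup g_j^{1/j}\le1/\psi_P$.*

By (i), $g$ is the only quasi-stationary element of $\mathcal I(g)$.

**Theorem 1.2** (Carleman; see [12]). *A probability measure on $[0,\infty)$ whose moments $M_h$ are finite and satisfy $\sum_hM_h^{-1/(2h)}=\infty$ is the only measure on $[0,\infty)$ with these moments.*

## 2. Decay of the coefficients of $G(z)$

Uniqueness will follow from upper bounds on $g$, and non-uniqueness from lower bounds.

**Definition 2.1.** A *weight* is an increasing bijection $w$ of $[0,\infty)$ such that $w(x)/x$ is nonincreasing and $w(x)/x^\beta$ is nondecreasing for some $\beta>0$. We call $\theta$ *light* if $\mathbb Ee^{w(\theta)}<\infty$ for some weight $w$ with $J(w)=\infty$.

For instance, $\theta$ is light if $\mathbb Ee^{c\sqrt\theta}<\infty$ for some $c>0$.

**Proposition 2.2.** *Let $w$ be a weight with $\mathbb Ee^{w(\theta)}<\infty$. Then $\sum_jj^hp_j\le(Cw^{-1}(h))^h$ for all $h\ge1$. If $m<1$, the same bound holds for $\sum_jj^hg_j$.*

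The next bound holds however sparse the support of $\theta$ may be.

**Proposition 2.3.** *Let $m<1$, $L(x)=O(x)$ and $\lambda:=(1+p_0)/2$. Then $g_j\ge e^{-W(j)}$ for all large multiples $j$ of $\ell$, where*
$$W(x):=C\Big(1+\log^2x+\sum_{i\ge0:\ \lambda^ix\ge1}L(\lambda^ix)\Big),\qquad x\ge1. \tag{2.1}$$

In two cases the upper and lower bounds match.

**Proposition 2.4.** *Let $m<1$ and $\ell=1$.*

*(i) If $\theta$ has an exponential moment, then $g_j^{1/j}\to1/\psi_P$.*

*(ii) If $L(x)\asymp x^\alpha$ with $0<\alpha<1$, then $-\log g_j\asymp j^\alpha$.*

## 3. Uniqueness of the interpolant

### 3.1. Sufficient conditions

**Lemma 3.1.** *We have $\mathcal I(\mu)=\{\mu\}$ if $\mathbb E_1T=\infty$, or if $\sum_jj^h\mu_j\le(Cw^{-1}(h))^h$ for all $h\geq 1$ and some weight $w$ with $J(w)=\infty$.*

*Proof.* Let $\nu\in\mathcal I(\mu)$. The function $F_\nu-F_\mu$ is bounded and analytic in the unit disc. If $\sum(1-z_k)=\infty$, it vanishes identically by Blaschke's theorem.

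Otherwise $z_k\to1$, and we argue as in [2]. By Rolle's theorem, each derivative of $F_\nu-F_\mu$ vanishes along a sequence tending to $1$. Monotone convergence then shows that $\nu$ and $\mu$ have the same factorial moments. Theorem 1.2 applies because
$$\sum_{h\ge1}w^{-1}(h)^{-1/2}=\frac12\int_0^\infty\lfloor w(x)\rfloor x^{-3/2}dx=\infty.\qquad\square$$

### 3.2. Functions that vanish at the nodes

To perturb a distribution without changing the data, we need a power series with prescribed zeros and small coefficients. We follow the classical idea of multiplying a Blaschke product by a function that is very small near the accumulation point of the zeros [4]. We keep track of the constants for use in Section 4.

**Lemma 3.2.** *Let $\sigma$ be a positive measure on $(0,1)$ and $(x_k)$ a finite or infinite sequence in $[0,1)$. Assume that $\sigma((0,1))\le A$ and $\sum_k(1-x_k)\le A$ for some $A\in(0,\infty)$. Define*
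$$D(z):=\exp\Big(-\int\frac{1+(1-u)z}{1-(1-u)z}\,\sigma(du)\Big)\prod_k\frac{x_k-z}{1-x_kz},\qquad U(y):=\int\frac{u\,\sigma(du)}{u^2+y^2}.$$
*Then $D\not\equiv0$, $|D|\le1$ in the unit disc, and the Taylor coefficients $d_j$ of $D$ are real. With absolute constants,*
$$|d_j|\le C\exp\big(-c\,U(\sqrt{A/j})\big),\qquad j\ge1.$$

*Proof.* The integral and the product converge locally uniformly on $\mathbb C\setminus[1,\infty)$, and only the last claim needs proof. The function $U$ is even. On $(0,\infty)$ it is nonincreasing, while $y^2U(y)$ is nondecreasing, $A$-Lipschitz and tends to $0$ at $0$. Hence $\gamma(y):=y^2U(y)/(600A)$ satisfies $\gamma(y)\le\min\{1,|y|\}$ on $[-\pi,\pi]$.

Let $z=(1+t)e^{\mathrm iy}$ with $0<|y|\le\pi$ and $0\le t\le\gamma(y)$. Then $|z|^2-1\le3t$, and
$$|y|/\pi\le|1-xz|\le1-x+2|y|\qquad(0\le x\le1).$$
For $x=1-u$ this gives
$$\operatorname{Re}\frac{1+xz}{1-xz}=\frac{1-x^2|z|^2}{|1-xz|^2}\ge\frac{u}{5(u^2+y^2)}-\frac{3\pi^2t}{y^2}.$$
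It also gives
$$\log\Big|\frac{x_k-z}{1-x_kz}\Big|=\frac12\log\Big(1+\frac{(|z|^2-1)(1-x_k^2)}{|1-x_kz|^2}\Big)\le\frac{3\pi^2t(1-x_k)}{y^2}.$$
Therefore $\log|D(z)|\le-U(y)/5+6\pi^2tA/y^2\le-U(y)/10$.

In particular, $|D|\le1$ inside the curve $z=(1+\gamma(y))e^{\mathrm iy}$, which meets $[1,\infty)$ only at $1$. Cauchy's formula for $d_j$ is valid on this curve, as one sees by shrinking the curve radially and using dominated convergence. On the curve,
$$|D(z)z^{-j-1}|\le e^{-U(y)/10-j\gamma(y)/2}\le\exp\Big(-\frac{U(y)(1+jy^2/A)}{1200}\Big).$$
Finally, $U(y)(1+jy^2/A)\ge U(\sqrt{A/j})$. This follows from the monotonicity of $U$ when $|y|\le\sqrt{A/j}$, and from that of $y^2U(y)$ otherwise. $\square$

**Proposition 3.3.** *Let $\mathbb E_1T<\infty$, and let $W\ge1$ be nondecreasing with $J(W)<\infty$. If $\mu_j\ge e^{-W(j)}$ for all large multiples $j$ of some integer $q\ge1$, then $\mathcal I(\mu)$ is infinite-dimensional.*

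*Proof.* Multiply $W(2qx)$ by a function that increases to infinity slowly enough. This gives a nondecreasing $V$ with $J(V)<\infty$ and $V(x)/W(2qx)\to\infty$.

Apply Lemma 3.2 with $x_k=z_k^q$, with the measure $\sigma(du)=V(u^{-2})du$ of mass $J(V)/2$, and with a sufficiently large $A\ge1$. We have
$$U(\sqrt{A/j})\ge\frac{U(j^{-1/2})}A\ge\frac{V(j)}A\int_0^{j^{-1/2}}\frac{u\,du}{u^2+1/j}=\frac{\log2}{2A}V(j).$$
Hence $|d_j|\le Ce^{-W(2qj)}$ for $j\ge1$.

For each large $i$, the coefficients of $z^{qi}D(z^q)$ are therefore bounded in modulus by a constant multiple of those of $F_\mu$. This function vanishes at every $z_k$, and by continuity at $1$. For small $\varepsilon_i>0$, the series $F_\mu(z)+\varepsilon_iz^{qi}D(z^q)$ thus generates an element of $\mathcal I(\mu)$. These perturbations are linearly independent. $\square$

### 3.3. The threshold

**Theorem 3.4.** *Let $m<1$.*

*(i) If $\theta$ is light, then $\mathcal I(g)=\{g\}$.*

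*(ii) If $J(L)<\infty$, then $\mathcal I(g)$ is infinite-dimensional.*

*(iii) If $L$ is finite and regularly varying, then $\mathcal I(g)=\{g\}$ if and only if $J(L)=\infty$.*

*Proof.* Claim (i) follows from Proposition 2.2 and Lemma 3.1.

In (ii), monotonicity gives $L(x)\le J(L)\sqrt x/2$, so Proposition 2.3 applies. The function (2.1) is nondecreasing, and a change of variables gives
$$J(W)\le C+CJ(L)\sum_{i\ge0}\lambda^{i/2}<\infty.$$
We conclude by Proposition 3.3.

For (iii), it suffices to show that $\theta$ is light when $J(L)=\infty$. The index of $L$ is then at least $\frac12$. If it exceeds $\frac12$, take $w(x)=\sqrt x$. If it equals $\frac12$, Karamata's representation provides a weight $w\sim L/2$. In both cases $J(w)=\infty$ and $\mathbb Ee^{w(\theta)}\le\sum_je^{w(j)-L(j)}<\infty$. $\square$

**Theorem 3.5.** *Let $m\in(0,\infty]$.*

*(i) If $\mathbb E_1T=\infty$ or $\theta$ is light, then $\mathcal I(p)=\{p\}$.*

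*(ii) Suppose that $p_j=e^{-\Lambda(j)}$ for large $j$, where $\Lambda$ is locally bounded and regularly varying. Then $\mathcal I(p)=\{p\}$ if and only if $\mathbb E_1T=\infty$ or $J(\Lambda)=\infty$. Otherwise $\mathcal I(p)$ is infinite-dimensional.*

*Proof.* Claim (i) follows from Proposition 2.2 and Lemma 3.1. If $J(\Lambda)=\infty$, then $\theta$ is light by the argument just given.

Now let $J(\Lambda)<\infty$ and $\mathbb E_1T<\infty$. If the index of $\Lambda$ is below $\frac12$, apply Proposition 3.3 with $W(x)=x^\beta$ for a suitable $\beta<\frac12$. If it equals $\frac12$, apply it with a nondecreasing $W\sim2\Lambda$. $\square$

**Example 3.6.** Let $m<1$ and $L(x)\sim\sqrt x/(\log x)^\beta$. Then (1.2) characterizes the Yaglom limit exactly when $\beta\le1$.

Next let $p_j\sim cj^{-1-\alpha}$ with $\alpha>1$. The extinction time always determines $p$ if $m>1$, and never does if $m<1$. If $m=1$, then $1-z_k$ has order $k^{-1/(\alpha-1)}$, $(k\log k)^{-1}$ or $k^{-1}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$ [13]. So $p$ is determined exactly when $\alpha\ge2$.

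For irregular tails, uniqueness can hold even when $\theta$ has no finite moment of order above one.

**Proposition 3.7.** *There are subcritical offspring distributions with $\mathbb E[\theta\log^+\theta]=\infty$ and $\mathcal I(g)=\{g\}$.*

*Proof.* With the metric $\sum_j(1+j)|p_j-p_j'|$, the distributions with $m<1$ and $p_0+p_1<1$ form an open subset of a complete space.

Let $p^{(i)}\to p$, and let $\nu^{(i)}$ be a distribution that interpolates the data (1.2) of $p^{(i)}$. Any coordinatewise limit $\nu$ of a subsequence satisfies $F_\nu(z_k)=1-m^k$. Letting $k\to\infty$ shows that $\nu$ has mass one, so the subsequence converges in $\ell^1$. Hence the $\ell^1$ diameter of $\mathcal I(g)$ is an upper semicontinuous function of $p$.

By Theorem 3.4(i), the diameter vanishes on the dense set of finitely supported $p$. It therefore vanishes on a dense $G_\delta$ set. Each set $\{\mathbb E[\theta\log^+\theta]\le C\}$ is closed. It has empty interior, since one can move mass $1/(j\sqrt{\log j})$ from $0$ to a large $j$. Baire's theorem gives the claim. $\square$

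## 4. Accuracy of the interpolant

In this section $m<1$. For $K\in\mathbb N\cup\{\infty\}$ and $\delta\in[0,1)$, with $(K,\delta)\ne(\infty,0)$, define
$$\mathcal E_\mu(K,\delta):=\sup\big\{\|\nu-\mu\|_1:\ \nu\text{ a distribution},\ |F_\nu(z_k)-F_\mu(z_k)|\le\delta\text{ for }k\le K\big\}.$$
We call such $\nu$ *admissible*. Any method that returns an admissible distribution has error at most $\mathcal E_\mu$. No method that relies only on these constraints can guarantee an error below $\mathcal E_\mu/2$.

The relevant parameter is the effective number of nodes,
$$N:=\min\big\{K,\sqrt{2\log\delta/\log m}\big\},$$
with $N=K$ if $\delta=0$. Note that $\delta\le m^{N^2/2}$, with equality if $N<K$.

**Theorem 4.1.** *Let $\kappa(r):=2r/(1+r^2)$. The following hold as $N\to\infty$.*

*(i) If $\mu_j^{1/j}\to1/R$ with $1<R<\infty$, then $\mathcal E_\mu(K,\delta)^{1/N}\to\kappa(R)$.*

*(ii) If $-\log\mu_j\asymp j^\alpha$ with $\frac12<\alpha<1$, then $-\log\mathcal E_\mu(K,\delta)\asymp N^{2\alpha-1}$.*

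With $\mu=p$ and $\delta=0$, the theorem measures how far the probabilities $\mathbb P_1(T\le k)$, $k\le K+1$, determine an offspring distribution with such decay. With $\mu=g$, Proposition 2.4 gives the following.

**Corollary 4.2.** *Let $m<1$ and $\ell=1$. If $\theta$ has an exponential moment, then $\mathcal E_g(K,\delta)^{1/N}\to\kappa(\psi_P)$. If $L(x)\asymp x^\alpha$ with $\frac12<\alpha<1$, then $-\log\mathcal E_g(K,\delta)\asymp N^{2\alpha-1}$.*

### 4.1. Test functions with prescribed signs

As in the Chebyshev–Markov inequalities, we test $\nu-\mu$ against a function that is negative at one integer and nonnegative at all others. Our data are not moments, so we first convert polynomials into exponential sums with the same signs.

**Theorem 4.3** (Harish-Chandra [6]; Itzykson and Zuber [9]). *For $a,\xi\in\mathbb R^n$, with $\Delta(\xi):=\prod_{i<l}(\xi_l-\xi_i)$,*
$$\det(e^{a_i\xi_l})=\frac{\Delta(a)\Delta(\xi)}{1!\,2!\cdots(n-1)!}\,I(a,\xi),\qquad I(a,\xi):=\int\exp\Big(\sum_{i,l}a_i\xi_l|u_{il}|^2\Big)du,$$
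*where $du$ is the Haar probability measure on the $n\times n$ unitary matrices.*

**Lemma 4.4.** *Let $s_0,\dots,s_n>0$ be distinct, and let $f$ be a monic polynomial of degree $n$ with all its zeros in $[0,X]$. There are real $c_i$ and a function $\chi$ such that, for $x\ge0$,*
$$f(x)\chi(x)=\sum_{i=0}^nc_ie^{-s_ix},\qquad e^{-\max\{x,X\}\sum_is_i}\le\chi(x)\le1,\qquad|c_i|\le\frac{n!}{\prod_{l\ne i}|s_l-s_i|}.$$

*Proof.* Let $x_1,\dots,x_n$ be the zeros and put $\chi(x):=I(-s,(x_1,\dots,x_n,x))$. The bounds on $\chi$ hold because $(|u_{il}|^2)$ is doubly stochastic.

Suppose first that the zeros are distinct. Expand the corresponding determinant along its last column and apply Theorem 4.3 to each minor. Dividing by $\Delta(x_1,\dots,x_n)$ gives the identity, with $c_i=\pm n!\,I_i/\prod_{l\ne i}|s_l-s_i|$. Here $I_i\in(0,1]$ is the integral attached to the $i$th minor. The identity extends to multiple zeros by continuity. $\square$

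We now choose the polynomials. Fix $\varepsilon\in(0,1)$, and let $r=r(N)>1$ be bounded, with $(r-1)N\to\infty$. Put
$$b:=\Big\lfloor\frac{(1-\varepsilon)N}{r+1}\Big\rfloor,\qquad a_0:=\lceil(r-1)b\rceil.$$
For $a\in\{a_0,a_0+1\}$, consider the Meixner polynomial
$$M(y):={}_2F_1(-b,-y;a+1;1-r)=\sum_{l=0}^b\binom bl\frac{y(y-1)\cdots(y-l+1)}{(a+1)\cdots(a+l)}(1-r)^l,$$
and set $Q_a(x):=\binom xaM(x-a)^2$.

The polynomial $M$ is orthogonal to all polynomials of lower degree for the measure $\binom{y+a}ar^{-y}$ on $\mathbb N$. Its zeros are therefore positive. By the displayed formula, their sum is $\binom b2+b(a+b)/(r-1)=O(N^3)$. The known norm of $M$ [10, Section 9.10] gives
$$\sum_{x\ge a}r^{-x}Q_a(x)=\frac{r^{-a}}{1-1/r}\Big[\binom{a+b}a\Big(1-\frac1r\Big)^ar^{-b}\Big]^{-1}\le CN^2r^{-a}. \tag{4.1}$$
Indeed, the bracket is a binomial probability at distance at most $2$ from the mean, and the variance tends to infinity. So it is at least $c/N$.

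For $y\in\mathbb N$, the inequality $(r-1)b\le a$ gives $|M(y)|\le\sum_l(ay)^l/l!^2\le e^{2\sqrt{ay}}$. Similarly, $\binom xa\le(ax)^a/a!^2\le e^{2\sqrt{ax}}$. Hence
$$Q_a(x)\le e^{6\sqrt{ax}}\qquad\text{for integers }x\ge a. \tag{4.2}$$

**Lemma 4.5.** *Let $H(v):=(v^2+(1-v)^2)^{r-1}(1+(r-1)v)^2$, and let $N$ be large. For each integer $0\le j<a_0$ there are $a\in\{a_0,a_0+1\}$ and $v\in[0,1]$ such that every admissible $\nu$ satisfies*
$$\mu_j-\nu_j\le CN^4H(v)^{-b}\Big(e^{-cN^2}+\sum_{x\ge a}\mu_xQ_a(x)\Big).$$
*The constants do not depend on $j$, and $v\ge\frac12$ if $2j<a_0$.*

*Proof.* Choose $a$ so that $h:=a-1-j$ is odd, and let $f(x):=Q_a(x)/(x-j)$. This polynomial has degree $n=a-1+2b=(1-\varepsilon)N+O(1)$. Its zeros lie in $[0,CN^3]$, and its leading coefficient is positive and at most $e^{CN}$. Moreover:

- $f(j)<0$;
- $f$ vanishes at the other integers of $[0,a)$;
- $0\le f(x)\le Q_a(x)$ for $x\ge a$.

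*Using the data.* Apply Lemma 4.4 to the monic multiple of $f$, with $s_i=-\log z_{k_0+i}$ and $k_0=\lceil\sqrt N\rceil$. For large $N$ we have $k_0+n\le K$. Since $\sum s_i\le e^{-c\sqrt N}$, we get $\chi(j)\ge\frac12$.

Since $s_{i+1}/s_i\to m$ uniformly in $i$, we have $|s_l-s_i|\ge cs_l$ for $l\neq i$. Thus
$$\prod_{l\ne i}|s_l-s_i|\ge c^n\prod_{l=0}^ns_l=m^{(1+o(1))n^2/2}.$$
Admissibility now gives
$$\Big|\sum_{x\in\mathbb N}(\nu_x-\mu_x)f(x)\chi(x)\Big|\le\delta\,m^{-(1+o(1))n^2/2}\le e^{-cN^2}.$$
Discarding the nonnegative terms $\nu_xf(x)\chi(x)$ with $x\ge a$, we obtain
$$(\mu_j-\nu_j)|f(j)|\chi(j)\le e^{-cN^2}+\sum_{x\ge a}\mu_xQ_a(x).$$

*Bounding $|f(j)|$.* Euler's integral for ${}_2F_1$ gives
$$|f(j)|=\frac{h!\,j!}{a!}M(-h-1)^2=\frac{\big(\int_0^1\phi(u)\,du\big)^2}{\int_0^1u^h(1-u)^jdu},\qquad\phi(u):=u^h(1-u)^j(1+(r-1)u)^b.$$
Take $v:=\sqrt h/(\sqrt h+\sqrt j)$, which is at least $\frac12$ if $2j<a_0$. The denominator is at most
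$$\max_{0\le u\le1}u^h(1-u)^j=\frac{v^{2h}(1-v)^{2j}}{(v^2+(1-v)^2)^{a-1}}.$$
The polynomial $\phi$ is nonnegative on $[0,1]$ and has degree at most $N$. Markov's inequality $|\phi'|\le2N^2\max\phi$ therefore yields $\int_0^1\phi\ge\phi(v)/(4N^2)$. It follows that
$$|f(j)|\ge\frac{(v^2+(1-v)^2)^{a-1}(1+(r-1)v)^{2b}}{16N^4}\ge\frac{H(v)^b}{32N^4}.\qquad\square$$

### 4.2. Upper bounds in Theorem 4.1

We use the identity $\|\nu-\mu\|_1=2\sum_j(\mu_j-\nu_j)^+$. Differentiation shows that $H'(v)$ has the sign of $v(2rv-r+1)$. Hence $H$ increases on $[\frac12,1]$, and
$$\min_{[0,1]}H=H\Big(\frac{r-1}{2r}\Big)=r^{-(r-1)}\kappa(r)^{-(r+1)}\le H(0)=1. \tag{4.3}$$

*Case (i).* Fix $r\in(1,R)$, so that $\mu_x\le Cr^{-x}$. For $j<a_0$, Lemma 4.5, (4.1) and (4.3) give
$$\mu_j-\nu_j\le CN^6\kappa(r)^{(r+1)b}.$$
By (4.3) again, $\sum_{j\ge a_0}\mu_j\le Cr^{-(r-1)b}\le C\kappa(r)^{(r+1)b}$. Therefore $\limsup\mathcal E_\mu^{1/N}\le\kappa(r)^{1-\varepsilon}$. Now let $\varepsilon\to0$ and $r\to R$.

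*Case (ii).* We have $\mu_x\le Ce^{-2c_0x^\alpha}$ for some $c_0>0$. Take $\varepsilon=\frac12$ and $r=1+t$ with $t=\tau N^{1-1/\alpha}$, where $\tau>0$ satisfies $\max\{\tau,6\sqrt\tau\}\le c_0$.

For $x\le N^{1/\alpha}$ we have $tx\le\tau x^\alpha$, so $\mu_x\le Cr^{-x}$. For $x\ge N^{1/\alpha}$, the bound $a\le Nt$ gives $6\sqrt{ax}\le c_0x^\alpha$. By (4.1) and (4.2), it follows that $\sum_{x\ge a}\mu_xQ_a(x)\le CN^2$.

For small $t$ we have $H(\frac12)=2^{-t}(1+t/2)^2\ge e^{t/4}$. Applying Lemma 4.5 to the indices $j<a_0/2$ yields
$$\mathcal E_\mu\le CN^7e^{-tb/4}+2\sum_{j\ge a_0/2}\mu_j .$$
Since $a_0\asymp tb\asymp N^{2-1/\alpha}$, this is at most $\exp(-cN^{2\alpha-1})$ for large $N$. $\square$

### 4.3. Lower bounds in Theorem 4.1

We perturb $\mu$ with a Blaschke product, as is usual in the optimal recovery of analytic functions [5]. Fix $\varepsilon>0$, put $n=\lceil(1+\varepsilon)N\rceil$, and let $r=1+t$ with $t\ge1/n$. Let $D$ be the function of Lemma 3.2 with zeros $z_0/r,\dots,z_n/r$ and $1/r$. For $\eta\in(0,1]$ and $j_0\in\mathbb N$, set
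$$\Psi(z):=\eta\,z^{j_0}D(z/r).$$
This function vanishes at $z_0,\dots,z_n$ and at $1$. If $K>n$, then $\delta=m^{N^2/2}$, and for $k>n$ and large $N$,
$$|\Psi(z_k)|\le t^{-n-1}\prod_{l\le n}(1-z_l)\le m^{(1+o(1))n^2/2}\le\delta.$$
So $F_\mu+\Psi$ generates an admissible distribution, provided that
$$\eta\,|d_j|\,r^{-j}\le\mu_{j+j_0}\qquad\text{for all }j\ge0. \tag{4.4}$$
In that case $\mathcal E_\mu\ge|\Psi(-1)|=\eta|D(-1/r)|$.

*Case (i).* Fix $r>R$ and $j_0$ such that $\mu_j\ge r^{-j}$ for $j\ge j_0$. Take $\sigma=0$ and $\eta=r^{-j_0}$. Since $|d_j|\le1$, condition (4.4) holds. Moreover,
$$|D(-1/r)|=\kappa(r)\prod_{k\le n}\frac{r(1+z_k)}{r^2+z_k}=\kappa(r)^{(1+o(1))n}.$$
Letting $\varepsilon\to0$ and $r\to R$ gives the claim.

*Case (ii).* Fix $j_0$ and $C_1$ such that $\mu_{j+j_0}\ge e^{-C_1(1+j^\alpha)}$ for all $j\ge0$. For a constant $\tau$ to be chosen, take
$$t=\tau n^{1-1/\alpha},\qquad\sigma(du)=n(t/u)^{2\alpha}\mathbf 1_{(t,1)}(u)\,du,\qquad A=\frac{2nt}{2\alpha-1}.$$
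Since $t\to0$ and $nt\to\infty$, the hypotheses of Lemma 3.2 hold for large $n$.

Integrating over $[y/2,y]$ shows that $U(y)\ge cn(t/y)^{2\alpha}$ for $2t\le y\le1$. Hence $U(\sqrt{A/j})\ge c\tau^\alpha j^\alpha$ for $A\le j\le A/(4t^2)$. For larger $j$ we have $j\log r\ge tj/2\ge c\tau^\alpha j^\alpha$. Thus
$$|d_j|r^{-j}\le Ce^{-c\tau^\alpha j^\alpha}\qquad(j\ge A),$$
with $c$ independent of $\tau$. Choose $\tau$ so that $c\tau^\alpha\ge C_1$. Since $|d_j|\le1$ for $j<A$, condition (4.4) holds with $\eta=e^{-CA^\alpha}$.

At $z=-1/r$, the integrand in the definition of $D$ is at most $2u$ on $(t,1)$. The Blaschke factor with zero $x$ is at least $1-t(1-x)$. Therefore
$$\mathcal E_\mu\ge\exp\big(-C(A^\alpha+nt^{2\alpha}+tA)\big)\ge\exp(-CN^{2\alpha-1}).\qquad\square$$

### 4.4. Comparison with polynomial interpolation

Without positivity, interpolation can diverge even with exact data.

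**Proposition 4.6.** *Let $m<1$ and $\ell=1$, and let $\theta$ have an exponential moment. Let $G_K$ be the polynomial of degree at most $K$ that interpolates (1.2) for $k\le K$. If $\psi_P<3$, the coefficient vectors of the $G_K$ are unbounded in $\ell^1$.*

*Proof.* Newton's formula reads $G_K-G_{K-1}=G[z_0,\dots,z_K]\prod_{k<K}(z-z_k)$. The product has coefficient norm $\prod_{k<K}(1+z_k)=2^{K+o(K)}$.

The divided difference of $z^j$ is the complete symmetric polynomial of degree $j-K$ in the nodes. Fix $l$ and $R>\psi_P$. For large $K$, Proposition 2.4 gives
$$G[z_0,\dots,z_K]\ge\sum_{j\ge K}R^{-j}\binom{j-l}{K-l}z_l^{j-K}=R^{-K}(1-z_l/R)^{-(K-l+1)}.$$
Letting $l\to\infty$ and $R\to\psi_P$, we get $\liminf\|G_K-G_{K-1}\|_1^{1/K}\ge2/(\psi_P-1)>1$. $\square$

**Example 4.7.** The linear fractional test case of [7, Section 3.4] has $m=4/7$ and $\psi_P=2$. With exact data, polynomial interpolation diverges in $\ell^1$, while every interpolating distribution has error at most $(4/5)^{K+o(K)}$. For $K=\infty$ and $\delta=2^{-53}$ we get $N\approx11.5$. Our result is only asymptotic, but this value agrees with the observation in [7] that fits of degree above $12$ become noisy.

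## 5. Conclusions

When $L$ is regularly varying, the geometric extinction time characterizes the Yaglom limit exactly when $J(L)=\infty$. For aperiodic offspring distributions with an exponential moment, the number of digits of $g$ fixed by the data grows like the square root of the number of digits in the data. The poor accuracy seen in [7] therefore cannot be cured by a change of basis, or by imposing positivity.

We have not classified the irregular distributions that are neither light nor satisfy $J(L)<\infty$. Proposition 3.7 shows that uniqueness can occur among them. The rate at $\alpha=\frac12$, the exact rate in the periodic case, and the multitype problem also remain open.

## 6. Appendix

### 6.1. Proof of Proposition 2.2

Write $\omega_h:=w^{-1}(h)$. By Definition 2.1, $\omega_h/h$ is nondecreasing and grows at most polynomially. The same definition gives
$$\theta\le\omega_h\max\{1,w(\theta)/h\}^{1/\beta}\le C\omega_he^{w(\theta)/h}.$$
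Hence $\mathbb E\theta^h\le(C\omega_h)^h$.

Now let $m<1$. Put $\tilde p_l:=\sum_j\binom jlp_j$ and $\tilde g_l:=\sum_j\binom jlg_j$, which are finite by Theorem 1.1(ii). As in [7], comparing derivatives at $1$ in (1.1) gives
$$(m-m^l)\,\tilde g_l=\sum_{i=1}^{l-1}\tilde g_i\,[u^l]\big(mu+\tilde p_2u^2+\dots+\tilde p_lu^l\big)^i,\qquad l\ge2, \tag{6.1}$$
where $[u^l]$ extracts the coefficient of $u^l$.

We have $\tilde p_l\le(C\omega_l/l)^l$. So there is a $C'$, independent of $h$, such that $B:=C'\omega_h/h$ satisfies $\tilde p_l\le mB^{l-1}$ for $2\le l\le h$.

The function $\Gamma(u):=\tilde g_1u/(1-Bu/(1-m))$ solves $\Gamma(mu/(1-Bu))=m\Gamma(u)$. Its coefficients therefore satisfy (6.1) with $mB^{l-1}$ in place of $\tilde p_l$. All terms are nonnegative, so induction on $l\le h$ gives $\tilde g_h\le\tilde g_1(B/(1-m))^{h-1}$.

Finally, $j^h\le(2h)^h+2^hh!\binom jh$ and $\omega_h\ge ch$. Hence $\sum_jj^hg_j\le(C\omega_h)^h$. $\square$

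### 6.2. Proof of Proposition 2.3

Let $q_n(j):=\mathbb P_1(Z_n=j)$. Fix $k\ge2$ with $p_k>0$, and put $\zeta:=p_kp_0^{k-1}$. We first show that populations can be merged at small cost.

**Lemma 6.1.** *Let $m<1$. For $n,i,j\ge1$,*
$$q_{n+1}(i)\ge\zeta q_n(i),\qquad q_{n+1}(i+j)\ge\zeta q_n(i)q_n(j). \tag{6.2}$$
*Moreover, for any positive integers $n_1,\dots,n_s$ and $j_1,\dots,j_s$,*
$$g_{j_1+\dots+j_s}\ge(1-m)\,\zeta^{\max_ln_l+s^2}\prod_{l=1}^sq_{n_l}(j_l). \tag{6.3}$$

*Proof.* For (6.2), let the ancestor have $k$ children. Prescribe the number of descendants of the first one or two, and let the others be childless.

For (6.3), order the indices so that $n_1\le\dots\le n_s$. We claim that
$$q_{n_l+l-1}(j_1+\dots+j_l)\ge\zeta^{n_l+l^2}\prod_{i\le l}q_{n_i}(j_i).$$
This is clear for $l=1$. To pass to $l+1$, use the first inequality in (6.2) to bring the current sum and the next population to generation $n_{l+1}+l-1$. Then merge them with the second inequality. The total cost is $\zeta^{n_{l+1}-n_l+l}$, which proves the claim.

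It remains to note that, by Theorem 1.1(i),
$$g_j\ge m^ng_j\ge\sum_ig_ip_0^{i-1}q_n(j)\ge G(p_0)q_n(j)=(1-m)q_n(j).\qquad\square$$

Next we find a reachable population size at every scale.

**Lemma 6.2.** *Under the assumptions of Proposition 2.3, there is an $x_*\ge2$ with the following property. For each $x\ge x_*$ there are integers $1\le n\le C(1+L(x))$ and $j\in[(1-\lambda)x,x)$ with $q_n(j)\ge x^{-3}e^{-L(x)}$.*

*Proof.* Put $\varrho:=e^{-L(x)}=\mathbb P_1(Z_1\ge x)$, and let $n_0$ be the least integer with $m^{n_0}\le\varrho/4$. Then $n_0\le C(1+L(x))=O(x)$, and $\mathbb P_1(Z_{n_0}\ge x)\le\varrho/4$.

Given $Z_{n-1}=i\ge x$, the variable $Z_n$ dominates a binomial variable with mean $(1-p_0)i\ge2(1-\lambda)x$. By Chernoff's bound, $Z_n<(1-\lambda)x$ has conditional probability at most $e^{-cx}$. So the probability that $Z_1\ge x$ and that such a drop occurs by time $n_0$ is at most $\varrho n_0e^{-cx}$. For large $x$ this is at most $\varrho/4$.

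Hence, with probability at least $\varrho/2$, the process visits $[(1-\lambda)x,x)$ at some time $1\le n\le n_0$. Some pair $(n,j)$ then has $q_n(j)\ge\varrho/(2n_0x)$, which exceeds $\varrho x^{-3}$ for large $x$. $\square$

*Proof of Proposition 2.3.* Fix $j_*$ such that every multiple of $\ell$ that is at least $j_*$ is a sum of positive elements of the support of $p$. Let $j$ be a large multiple of $\ell$, and put $x_0:=j-j_*$.

As long as $x_i\ge x_*$, take the pair $(n_i,j_i)$ given by Lemma 6.2 for $x_i$, and set $x_{i+1}:=x_i-j_i$. Then $0<x_i\le\lambda^ij$, so the procedure stops after $O(\log j)$ steps.

Each $j_i$ is a multiple of $\ell$, because $q_{n_i}(j_i)>0$. The remainder $j-\sum_ij_i$ is therefore a multiple of $\ell$ in the fixed interval $[j_*,j_*+x_*]$. Write it as a sum of positive elements of the support of $p$. This adds a bounded number of pairs $(1,j')$, with $q_1(j')=p_{j'}$ bounded below.

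Applying (6.3) to all these pairs gives
$$-\log g_j\le C\big(1+L(j)+\log^2j\big)+\sum_{i:\ x_i\ge x_*}L(x_i)\le W(j).\qquad\square$$

### 6.3. Proof of Proposition 2.4

(i) Let $\rho:=\liminf g_j^{1/j}$. By Theorem 1.1(iii), it suffices to show that $\rho\ge1/\psi_P$.

Fix $n,i\ge1$ with $q_n(i)>0$. Iterating (6.2) gives $\zeta q_{n+t}(2^ti)\ge(\zeta q_n(i))^{2^t}$. Write a large $j$ as $hi+j'$ with $j_*\le j'<j_*+i$, and expand $h$ in base two. Treating $j'$ as above, we obtain from (6.3)
$$g_j\ge e^{-C\log^2j}(\zeta q_n(i))^h.$$
Letting $j\to\infty$ shows that $\rho>0$ and that $\zeta q_n(i)\le\rho^i$ for all $n,i\ge1$.

The $n$th iterate of $P$ equals $\sum_iq_n(i)x^i$, so it is bounded in $n$ for $0\le x<1/\rho$. For $x>\psi_P$, however, the iterates tend to infinity, since $P(y)>y$ for all $y>\psi_P$. Hence $1/\rho\le\psi_P$.

(ii) Proposition 2.3 gives $-\log g_j\le Cj^\alpha$. Proposition 2.2, with $w(x)=cx^\alpha$, gives $g_j\le(Ch^{1/\alpha}/j)^h$ for every $h\ge1$. Taking $h=\lfloor(j/(eC))^\alpha\rfloor$ yields $-\log g_j\ge cj^\alpha$. $\square$
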